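# Projection-based state denoising (PSDN): A short proof of the expected error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods can recover an ODE system from state measurements, but they are sensitive to noise. One remedy, Projection-based State Denoising (PSDN), was introduced by Wentz and Doostan as the first step of Derivative-based SINDy. It projects the measurements onto the column space of an integrated library built from the same noisy data. Their main theorem bounds the expected relative error of this projection. We give a short, self-contained proof with the same constants. First, we write the error as a sum of four vectors, one for each term of the bound. Second, we control the two cross terms by comparing the traces of two projectors. No matrix perturbation theorem is used. The assumption that the library error is small is removed, and the rank assumption is weakened to one that is automatic when the noise-free integrated library has full column rank.

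## 1. Introduction

When the equations governing a physical system are unknown, one may try to learn them from measured trajectories. Sparse Identification of Nonlinear Dynamics (SINDy) does so by regressing the state time derivatives on a library of candidate functions [1]. Measurement noise corrupts both the derivatives and the library. This difficulty has been addressed by smoothing the data beforehand [2] and by working with an integral or weak form of the dynamics [3, 4, 5].

Here we consider Projection-based State Denoising (PSDN), which Wentz and Doostan introduced within their Derivative-based SINDy (DSINDy) algorithm [6]. Their main result, [6, Theorem 1], bounds the expected error of PSDN. The challenge is that the data are projected onto a subspace that depends on the noise being removed. Their proof first analyzes an ideal estimator that uses the noise-free library. It then bounds the difference between the noisy and noise-free projectors. This takes four lemmas and a theorem of Stewart on acute perturbations [7], and it assumes that the library error is small.

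We know of no other proof of this theorem, although differences of projectors are well studied. Sun's bounds for matrices of equal rank [8], quoted in [9, Equation (1.2)] and refined in [9, 10], need no smallness assumption. They could replace Stewart's theorem in [6], but the proof would still import a perturbation theorem and retain the other three lemmas. High-probability bounds for Gaussian perturbations are given in [11].

Our approach uses neither the ideal estimator nor the difference of the projectors. We split both the noise and the true state along the noise-free column space and its orthogonal complement. The four resulting pieces give the four terms of the bound. The individual ingredients are not new. The two facts in Lemma 1 are classical and underlie the perturbation theory of Wedin [12] and Stewart [7]; see also [9, Lemma 2.2 and the proof of Theorem 3.1]. The variance and quadrature estimates are shortened forms of those in [6]. Our contribution is an arrangement in which these few lines make up the entire proof.

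Section 2 fixes the measurement model and notation, and Section 3 recalls PSDN. The theorem is stated and proved in Section 4. Section 5 compares the proof with the original.

## 2. Problem statement and notation

We work in the setting of [6]. The true states $u_1^*(t),\dots,u_m^*(t)$ satisfy

$$
\dot u_k^*(t)=\sum_{j=1}^p c_{k,j}\,\theta_j\big(u_1^*(t),\dots,u_m^*(t)\big),\qquad t\in[0,t_{end}], \tag{1}
$$

where the basis functions $\theta_j$ are known. The states are measured at $N\ge 2$ times $t_i=(i-1)\Delta t$, where $\Delta t=t_{end}/(N-1)$. The measurement vectors are

$$
\boldsymbol u_k=\boldsymbol u_k^*+\boldsymbol\epsilon_k\in\mathbb R^N,\qquad k=1,\dots,m,
$$

where $u^*_{k,i}=u_k^*(t_i)$ and the $\epsilon_{k,i}$ are independent $\mathcal N(0,\sigma^2)$ variables.

The noise-free library $\Theta^*\in\mathbb R^{N\times p}$ has entries $\Theta^*_{ij}=\theta_j(u^*_{1,i},\dots,u^*_{m,i})$. By Equation (1), the vector of true derivatives at the measurement times is $\dot{\boldsymbol u}_k^*=\Theta^*\boldsymbol c_k$.

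### 2.1. Monomial basis and unbiased library

The $\theta_j$ are the monomials in $m$ variables of total degree at most $d$. For each $j$, let $\hat\theta_j$ be the polynomial of degree at most $d$ such that

$$
\mathbb E\big[\hat\theta_j(\boldsymbol x+\boldsymbol\eta)\big]=\theta_j(\boldsymbol x)\quad\text{for all }\boldsymbol x\in\mathbb R^m,\qquad \boldsymbol\eta\sim\mathcal N(0,\sigma^2I).
$$

It exists and is unique because the linear map $f\mapsto\mathbb E[f(\cdot+\boldsymbol\eta)]$ is the identity plus a map that lowers degree. The unbiased library of [6] is $\hat\Theta_{ij}=\hat\theta_j(u_{1,i},\dots,u_{m,i})$. Its $i$th row depends only on the measurements at time $t_i$. Hence $\Delta\Theta:=\hat\Theta-\Theta^*$ has independent rows, and its entries have mean zero and finite variance. We use no other property of $\hat\Theta$.

### 2.2. Additional notation

From now on we fix one state and omit the subscript $k$. We write $\mathbb V$ for variance, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Recall that $\|A\boldsymbol x\|\le\|A\|_F\|\boldsymbol x\|$ and $\|ABC\|_F\le\|A\|\,\|B\|_F\|C\|$.

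The Moore–Penrose pseudoinverse of $A$ is $A^\dagger$, and $P_A:=AA^\dagger$ is the orthogonal projector onto the column space of $A$. It has norm at most one and trace equal to $\operatorname{rank}(A)$. For a projector $R$ we write $R^\perp:=I-R$.

The trapezoidal integration matrix $T\in\mathbb R^{N\times N}$ is defined by

$$
(T\boldsymbol x)_i:=\frac{\Delta t}{2}\sum_{\ell=1}^{i-1}(x_\ell+x_{\ell+1}).
$$

It has $N-1$ nonzero rows, each with entries in $[0,\Delta t]$ that sum to at most $t_{end}$. Therefore

$$
\|T\|_F^2\le (N-1)\,\Delta t\; t_{end}=t_{end}^2. \tag{2}
$$

## 3. PSDN overview

The noise-free and noisy integrated libraries are the $N\times(p+1)$ matrices

$$
\Phi^*:=\begin{bmatrix}\boldsymbol 1_N & T\Theta^*\end{bmatrix},\qquad
\hat\Phi:=\begin{bmatrix}\boldsymbol 1_N & T\hat\Theta\end{bmatrix},
$$

where $\boldsymbol 1_N$ is the vector of ones. Since $\dot{\boldsymbol u}^*=\Theta^*\boldsymbol c$, the column space of $\Phi^*$ contains the trapezoidal approximation of $\boldsymbol u^*$,

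$$
\boldsymbol v:=u^*(0)\boldsymbol 1_N+T\dot{\boldsymbol u}^*=\Phi^*\begin{bmatrix}u^*(0)\\ \boldsymbol c\end{bmatrix}. \tag{3}
$$

This suggests projecting the data onto that space. Because $\Phi^*$ is unavailable, PSDN uses $\hat\Phi$ and estimates $\boldsymbol u^*$ by $P_{\hat\Phi}\boldsymbol u$.

## 4. Theoretical work

Throughout this section we use the abbreviations

$$
P:=P_{\Phi^*},\qquad Q:=P_{\hat\Phi},\qquad \Psi^*:=\frac{1}{\sqrt N}\Phi^*,\qquad
\Delta\Phi:=\hat\Phi-\Phi^*=\begin{bmatrix}\boldsymbol 0 & T\Delta\Theta\end{bmatrix}.
$$

We measure the library error by the random variable

$$
\delta:=\|(\Phi^*)^\dagger\|\,\|\Delta\Phi\|_F=\frac{\|(\Psi^*)^\dagger\|}{\sqrt N}\,\|T\Delta\Theta\|_F .
$$

### 4.1. An upper bound on the expected error

**Theorem 1.** *Suppose that $u^*(t)$ is three times continuously differentiable on $[0,t_{end}]$, that $\boldsymbol u^*\neq\boldsymbol 0$, and that $\operatorname{rank}(\hat\Phi)\le\operatorname{rank}(\Phi^*)$ almost surely. Then*

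$$
\mathbb E\left[\frac{\|P_{\hat\Phi}\boldsymbol u-\boldsymbol u^*\|}{\|\boldsymbol u^*\|}\right]
\le\frac{\sigma\big(\sqrt{p+1}+C_2\big)}{\|\boldsymbol u^*\|}+\frac{C_1}{(N-1)^{3/2}\|\boldsymbol u^*\|}+\frac{C_2}{\sqrt N}, \tag{4}
$$

*where*

$$
C_1=\frac{t_{end}^3}{12}\max_{t\in[0,t_{end}]}\left|\frac{d^3u^*}{dt^3}\right|,\qquad
C_2=t_{end}\,\|(\Psi^*)^\dagger\|\sum_{j=1}^p\max_{1\le i\le N}\mathbb V[\Delta\Theta_{ij}]^{1/2}.
$$

Equation (4) is the conclusion of [6, Theorem 1], with the same constants. (The subscripts of $\Delta\Theta$ are transposed in that statement. We order them as in its proof.) The condition $\boldsymbol u^*\ne\boldsymbol 0$ only ensures that the relative error is defined.

The hypotheses are weaker than those of [6] in two ways. First, equality of the ranks is replaced by an inequality, which always holds when $\Phi^*$ has full column rank. Second, the assumption $\|(\Phi^*)^\dagger\|\|\Delta\Phi\|<1/4$ is dropped.

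The proof, given in Section 4.1.2, needs a bound on the products $QP^\perp$ and $Q^\perp P$. We establish this first.

#### 4.1.1. Bounding the cross terms $QP^\perp$ and $Q^\perp P$

**Lemma 1.** *Whenever $\operatorname{rank}(\hat\Phi)\le\operatorname{rank}(\Phi^*)$,*

$$
\|QP^\perp\|_F\le\|Q^\perp P\|_F\le\delta .
$$

*Proof.* Orthogonal projectors $R$ and $S$ satisfy $\|RS\|_F^2=\operatorname{Tr}(SRS)=\operatorname{Tr}(RS)$. The rank assumption says that $\operatorname{Tr}Q\le\operatorname{Tr}P$, so

$$
\|QP^\perp\|_F^2=\operatorname{Tr}Q-\operatorname{Tr}(QP)\le\operatorname{Tr}P-\operatorname{Tr}(QP)=\|Q^\perp P\|_F^2 .
$$

The second inequality follows because $Q^\perp\hat\Phi=0$ gives

$$
Q^\perp P=Q^\perp\Phi^*(\Phi^*)^\dagger=-Q^\perp\Delta\Phi\,(\Phi^*)^\dagger. \qquad\square
$$

#### 4.1.2. Proof of the main result

*Proof of Theorem 1.* The error is $Q\boldsymbol u-\boldsymbol u^*=Q\boldsymbol\epsilon-Q^\perp\boldsymbol u^*$. Inserting $I=P+P^\perp$ in both terms gives

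$$
Q\boldsymbol u-\boldsymbol u^*=QP\boldsymbol\epsilon+QP^\perp\boldsymbol\epsilon-Q^\perp P\boldsymbol u^*-Q^\perp P^\perp\boldsymbol u^* .
$$

Hence, by Lemma 1,

$$
\|Q\boldsymbol u-\boldsymbol u^*\|\le\|P\boldsymbol\epsilon\|+\delta\|\boldsymbol\epsilon\|+\delta\|\boldsymbol u^*\|+\|P^\perp\boldsymbol u^*\|. \tag{5}
$$

The first three terms are handled by one variance computation. If $A$ is a fixed matrix and $\boldsymbol x$ has independent mean-zero entries, then

$$
\mathbb E\big[\|A\boldsymbol x\|^2\big]=\sum_{\ell,i}A_{\ell i}^2\,\mathbb V[x_i]\le\|A\|_F^2\,\max_i\mathbb V[x_i].
$$

We apply this to $P\boldsymbol\epsilon$, to $\boldsymbol\epsilon$, and to each column of $T\Delta\Theta$. Using $\|P\|_F^2=\operatorname{Tr}P\le p+1$ and Equation (2), we obtain

$$
\mathbb E\big[\|P\boldsymbol\epsilon\|^2\big]\le\sigma^2(p+1),\qquad
\mathbb E\big[\|\boldsymbol\epsilon\|^2\big]\le\sigma^2N,
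$$

$$
\mathbb E\big[\delta^2\big]\le\frac{\|(\Psi^*)^\dagger\|^2\,t_{end}^2}{N}\sum_{j=1}^p\max_i\mathbb V[\Delta\Theta_{ij}]\le\frac{C_2^2}{N}.
$$

The Cauchy–Schwarz inequality, which requires no independence between $\delta$ and $\boldsymbol\epsilon$, now gives

$$
\mathbb E\big[\|P\boldsymbol\epsilon\|\big]\le\sigma\sqrt{p+1},\qquad
\mathbb E\big[\delta\|\boldsymbol\epsilon\|\big]\le\sigma C_2,\qquad
\mathbb E[\delta]\le\frac{C_2}{\sqrt N}. \tag{6}
$$

For the last term, Equation (3) gives $P^\perp\boldsymbol v=\boldsymbol 0$. The entry $v_i-u_i^*$ is the error of the trapezoidal rule for $\int_0^{t_i}\dot u^*\,dt$. It vanishes for $i=1$. By the standard error bound (see Appendix A), each of the other $N-1$ entries has magnitude at most

$$
\frac{t_{end}\,\Delta t^2}{12}\max_{t\in[0,t_{end}]}\left|\frac{d^3u^*}{dt^3}\right|=\frac{C_1}{(N-1)^2}.
$$

Thus

$$
\|P^\perp\boldsymbol u^*\|=\|P^\perp(\boldsymbol u^*-\boldsymbol v)\|\le\|\boldsymbol u^*-\boldsymbol v\|\le\frac{C_1}{(N-1)^{3/2}}. \tag{7}
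$$

Taking expectations in Equation (5), substituting Equations (6) and (7), and dividing by $\|\boldsymbol u^*\|$ proves Equation (4). $\square$

**Remark 1.** For $\sigma>0$ and $d\ge1$, one column of $\Delta\Phi$ is the unbounded Gaussian vector $T\boldsymbol\epsilon$. The assumption $\|(\Phi^*)^\dagger\|\|\Delta\Phi\|<1/4$ of [6] therefore fails with positive probability for every $N$, so its removal matters.

One may instead read the hypotheses of [6] as restricting the expectation to the event on which they hold. The proof covers this reading too. Equation (5) holds on that event, its right-hand side is nonnegative, and Equations (6) and (7) use no rank assumption. Hence Equation (4) holds with the indicator of the event inside the expectation.

## 5. Discussion

We derived the PSDN error bound from one decomposition of the error, one comparison of traces, one variance formula, and the trapezoidal rule. Three parts of the original argument are no longer needed:

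- Stewart's theorem, the singular value decomposition used to state it, and the estimates that adapt it [6, Theorem B1 and Lemma 3] are replaced by the two displayed lines that prove Lemma 1.
- The mean squared error of the ideal estimator $P_{\Phi^*}\boldsymbol u$ [6, Lemma 1] is never computed.
- The exact summations in [6, Lemmas 2 and B1] are replaced by bounds on the largest entry. For $T$, this costs a factor of $\sqrt2$. The constant $C_2$ is unchanged because Lemma 1 does not lose the factor of $\sqrt2$ that appears in [6, Lemma 3].

The proof in [6] also bounds $\mathbb E[\|Q-P\|^2\|\boldsymbol\epsilon\|^2]$ by the product of the two expectations. The factors are dependent, and the Cauchy–Schwarz inequality does not give this bound. The remedy is to apply that inequality before squaring, as the outline in [6, Equation (42)] suggests and as we do in Equation (6).

One case remains outside both theorems. If $\Phi^*$ is rank deficient, noise can enlarge the column space of $\hat\Phi$. The rank assumption enters our proof only through the term $QP^\perp\boldsymbol\epsilon$, so this is the only term that would need a new estimate.

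## Appendix A. Trapezoidal quadrature error

For completeness we derive the textbook bound used for Equation (7). If $f$ is twice continuously differentiable, two integrations by parts give

$$
\frac h2\big(f(a)+f(a+h)\big)-\int_a^{a+h}f(t)\,dt=\frac12\int_0^h s(h-s)f''(a+s)\,ds .
$$

The right-hand side has magnitude at most $h^3\max|f''|/12$. Taking $h=\Delta t$ and summing over the $i-1$ subintervals of $[0,t_i]$ bounds the total error by $t_i\,\Delta t^2\max|f''|/12$. In Section 4.1.2 this is applied with $f=\dot u^*$.
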